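# Randomized Sensor Selection for Monitoring Stochastic Processes: Beyond the Factor 1/2

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the adaptive selection of sensors that monitor a stochastic process. Measurements are conditionally independent, and performance is measured by mutual information, assumed finite. Park, Ratti, and Rus proved that greedy selection attains 1/2 of the performance of every policy in a class $\mathcal U^D$ defined by a diminishing property condition and an optimality condition.**

We show that, against the same class, a randomized policy without look-ahead attains a factor strictly above 1/2 that does not depend on the horizon. When $s$ of $M$ sensors are selected per step, the factor is also at least $\frac{s}{s+1}\rho(s/M)-\epsilon$, where $\rho$ is explicit and $\rho(1/2)=0.618\ldots$. It is $\rho(s/M)$ when $s=1$ or the one-step information is additive. The function $\rho$ is asymptotically optimal in a query model. For even $M$ and a single selection at the last step, no algorithm making polynomially many queries about feasible schedules guarantees more than $\rho(s/M)+1/M$.

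## I. INTRODUCTION

Consider a stochastic process $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)$ observed by $M\ge2$ sensors. At time $k$, a policy sees auxiliary data $\mathbf z_k$ and all previously collected data, and then selects $s_k$ sensors. Its performance $\mathcal J$ is the mutual information (MI) between $\mathbf x$ and everything it observes.

Park, Ratti, and Rus [1, Theorem V.1] showed that a greedy policy $\mu^g$ satisfies $\mathcal J(\mu^g)\ge\frac12\mathcal J(\mu)$ for every $\mu$ in a class $\mathcal U^D$, recalled in Section III. We ask how far this factor can be raised without shrinking the class. The answer depends on the fraction $c$ of sensors selected per step, through the increasing function

$$
\rho(c)=\begin{cases}\dfrac{2}{3-4c+\sqrt{1+8c}}, & 0<c\le\frac12,\\[2ex] \dfrac{2}{1+\sqrt{4/c-3}}, & \frac12\le c<1.\end{cases}\tag{1}
$$

| $c$ | $\to0$ | 1/4 | 1/3 | 1/2 | 2/3 | 3/4 | $\to1$ |
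|---|---|---|---|---|---|---|---|
| $\rho(c)$, rounded down | 0.5 | 0.535 | 0.558 | 0.618 | 0.732 | 0.791 | 1 |

There are two technical challenges. First, the conditions defining $\mathcal U^D$ hold only on average over the collected data. At a particular realization, an uninformative sensor may be extremely valuable for later decisions, so the usual analysis of randomized greedy methods does not apply. Second, sensors selected together may be redundant, and their contributions cannot be treated separately.

Our contributions, under Assumption III.1, are as follows. **(i)** We give randomized policies without look-ahead that beat 1/2 against all of $\mathcal U^D$, for every $M$ and all budgets, by a margin independent of $N$. **(ii)** For a fixed selected fraction $c$, their guarantee tends to $\rho(c)$ as $M\to\infty$. **(iii)** We prove that this limit is optimal for algorithms making polynomially many feasible-schedule queries, when $M$ is even and the last step selects one sensor.

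Section II gives an example, Section III defines the problem and the policies, and Section IV reviews earlier work. Section V proves the guarantees, Section VI proves their limits, and Section VII concludes.

## II. MOTIVATING APPLICATION

The application in [1] is the monitoring of biological populations at several locations. Cheap, noisy readings are always available, but only a few samples can be processed in a laboratory at each step.

***Example** II.1:* In [1, Example II.1], each location has its own stochastic growth model, and each measurement concerns one location. Suppose that initial populations, disturbances, and sampling failures are independent across locations, and that MI is finite. The locations then remain independent given the collected data, so the information in simultaneous samples is additive. With $s$ samples per step, Theorem V.1 gives the factor $\rho(s/M)$. For one sample from three locations, as in the experiment of [1], the guarantee rises from $0.5$ to $0.558$. □

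## III. PROBLEM FORMULATION

### A. Notation and Definitions

- $\mathbf y_k^{(j)}$ is the measurement of sensor $j$ at time $k$, and $\mathbf y_{\mathbf S_k}$ consists of the set $\mathbf S_k$ and its measurements. The budgets satisfy $1\le s_k\le M$.
- $\mathbf h_k=(\mathbf y_{\mathbf S_{1:k-1}},\mathbf z_{1:k})$ is the information state. We take $\mathbf z_{N+1}$ to be constant.
- $A+j$ and $A-j$ stand for $A\cup\{j\}$ and $A\setminus\{j\}$. An $s$-set is a set of $s$ sensors.
- For a set function $g$, we write $g(j|A)=g(A+j)-g(A)$.

An *admissible policy* $\mu$ assigns an $s_k$-set $\mu_k(h)$ to each state $h$ at time $k$, including states in which earlier sets were smaller than their budgets. A *randomized policy* is an admissible policy indexed by an independent random seed. Its performance is averaged over the seed.

### B. Problem Description

The performance index is $\mathcal J(\mu)=\mathcal I(\mathbf x;\mathbf y_{\mathbf S^\mu_{1:N}},\mathbf z_{1:N})$. We use the assumption of [1], with finiteness made explicit.

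***Assumption** III.1:* The variables have a joint density or mass function. All $\mathbf y_k^{(j)}$ and $\mathbf z_k$ are mutually independent given $\mathbf x$, and their joint MI with $\mathbf x$ is finite.

To define the benchmark, fix $k<N$ and let an arbitrary admissible policy generate $\mathbf h_k$ and $\mathbf S_k$. Label the elements of $\mathbf S_k$ by $1,\dots,s_k$ in any way determined by $\mathbf h_k$, and let $\breve{\mathbf S}_k$ retain a fixed proper subset of the labels. Put

$$\mathbf h_{k+1}=(\mathbf h_k,\mathbf y_{\mathbf S_k},\mathbf z_{k+1}),\qquad \breve{\mathbf h}_{k+1}=(\mathbf h_k,\mathbf y_{\breve{\mathbf S}_k},\mathbf z_{k+1}).$$

Let $\mathbf F$ and $\breve{\mathbf F}$ be all further measurements and auxiliary data obtained by running $\mu$ from these two states.

***Definition** III.2 ([1, Definitions III.8 and III.9]):* The policy $\mu$ belongs to $\mathcal U^D$ if, for all such choices,

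$$\mathcal I(\mathbf x;\mathbf F\,|\,\mathbf h_{k+1})\le\mathcal I(\mathbf x;\breve{\mathbf F}\,|\,\breve{\mathbf h}_{k+1}),\tag{2}$$

$$\mathcal I(\mathbf x;\breve{\mathbf F}\,|\,\mathbf h_{k+1})\le\mathcal I(\mathbf x;\mathbf F\,|\,\mathbf h_{k+1}).\tag{3}$$

These are the diminishing property condition and the optimality condition, respectively.

### C. Randomized Adaptive Policies

The *one-step information* at a state $h$ is

$$g_h(A)=\mathcal I\big(\mathbf x;(\mathbf y_k^{(j)})_{j\in A}\,\big|\,\mathbf h_k=h\big),\qquad |A|\le s_k.$$

By conditional independence, $g_h$ is monotone and submodular, and $g_h(\varnothing)=0$. It is *additive* if $g_h(A)=\sum_{j\in A}g_h(\{j\})$ on its domain. A policy is *myopic* if it accesses the model only by evaluating $g_h$ at the current state. The greedy policy of [1] is myopic, as are ours.

Put $\beta(c)=1/\rho(c)-1$. Formula (1) is equivalent to the following parametrization by $t\in(0,1)$:

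$$
\begin{aligned}
c&=\tfrac12t(1+t), & \beta&=1-t^2 && (c\le\tfrac12),\\
c&=t^2/(1-t+t^2), & \beta&=(1-t)/t && (c\ge\tfrac12).
\end{aligned}\tag{4}
$$

Let $\gamma=(1-t)^2/\beta$. In both cases $0<\gamma<1$, $t\ge c$, and $t^2=(1-\gamma)c$.

Suppose that $r$ of $m$ candidates are to be selected, where $1\le r<m$. Take $c=r/m$ and $\mathcal P=\{q\in[0,1]^m:\sum_jq_j=r\}$. For $q\in\mathcal P$ and $w\in\mathbb R^m$, define

$$u_j(q)=t^2+\gamma q_j,\qquad v_j(q,w)=(1-u_j(q))(w_j-w_{\min}),\tag{5}$$

where $w_{\min}=\min_jw_j$. Note that $u(q)=\gamma q+(1-\gamma)c\mathbf 1\in\mathcal P$. Let $u^*(w,r)=u(q^*)$, where $q^*$ is the least-norm solution of the convex quadratic program

$$\min_{q\in\mathcal P}\ \sum_j(w_j-w_{\min})(1-u_j(q))^2.\tag{6}$$

We use one published sampling result. For $u\in\mathcal P$, pivotal sampling in a fixed linear order produces, in polynomial time, an $r$-set $\mathbf S\sim\mathrm{Piv}(u)$ with $\Pr(j\in\mathbf S)=u_j$ and negatively associated membership indicators [14]. In particular,

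$$\mathbb E[\mathbf 1_{j\in\mathbf S}\,\psi(\mathbf S)]\ge u_j\,\mathbb E\psi(\mathbf S)\tag{7}$$

for every nonincreasing set function $\psi$ that does not depend on the membership of $j$.

Each algorithm below receives $g=g_h$ and a budget $s<M$.

**Algorithm 1 (sequential selection).**
1. Set $A=\varnothing$.
2. For $r=s,\dots,1$, set $w_j=g(j|A)$ for $j\notin A$, and add one such sensor $j$ to $A$ with probability $u_j^*(w,r)/r$.
3. Return $A$.

**Algorithm 2 (additive information).** Set $w_j=g(\{j\})$ and return $\mathbf S\sim\mathrm{Piv}(u^*(w,s))$.

The third algorithm needs two more definitions. For $j\notin A$, put $\Delta_j(A)=g(j|A)$ if $|A|<s$. Otherwise, let $\Delta_j(A)$ be the minimum of $g(j|B)$ over the $(s-1)$-sets $B\subseteq A$. Thus $\Delta_j$ is nonincreasing.

Let $R(A)$ be a random subset of $A$, obtained by drawing a size uniformly from $\{0,\dots,|A|\}$ and then a uniform subset of that size. Equivalently, draw $\xi$ uniformly from $[0,1]$ and keep each element independently with probability $\xi$. Hence $R(A)\cap C$ has the law of $R(A\cap C)$.

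**Algorithm 3 (batch selection with accuracy $\epsilon$).**
1. Set $c=s/M$, $G=\max_jg(\{j\})$, $\nu=\lceil4M^2/(c^4\epsilon^2)\rceil$, and $q^1=c\mathbf 1$.
2. For $i=1,\dots,\nu$:
   - Draw $\mathbf S^i\sim\mathrm{Piv}(u(q^i))$ and $\mathbf R\sim R(\mathbf S^i)$.
   - Set $w^i_j=\Delta_j(\mathbf R-j)$ for all $j$, and $v^i=v(q^i,w^i)$.
   - Let $q^{i+1}$ be the Euclidean projection of $q^i+v^i/(G\sqrt\nu)$ onto $\mathcal P$. If $G=0$, set $q^{i+1}=q^i$.
3. Return one of $\mathbf S^1,\dots,\mathbf S^\nu$ uniformly at random. Only this set is measured.

## IV. RELATED WORK

The factor 1/2 for locally greedy submodular maximization goes back to [2]. It was established for information gathering against open-loop schedules in [3], and for adaptive submodular objectives under a matroid constraint in [4]. Chan and Farias [5] obtained it for stochastic depletion problems from two properties of the value function that resemble (2) and (3). The factor $1-1/e$ is attainable for non-adaptive problems [6] and for independent stochastic elements [7]. These results do not cover $\mathcal U^D$, for which we know of no earlier improvement on [1].

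The closest technique is the randomized greedy method of Dobzinski and Schapira [8] and of Iwata, Tanigawa, and Yoshida [9]. It attains $M/(2M-1)$ for submodular welfare with $M$ bidders and for monotone $M$-submodular maximization. We borrow its plan of comparing the loss of a hybrid solution with the algorithm's gain. That analysis makes one choice per step and needs an exchange inequality at every state. Here choices come in batches and the inequality holds only on average. Section VI shows that the averaging changes the best attainable factor.

Filmus, Schwartz, and Smal [10] studied density-dependent factors for a single non-adaptive cardinality constraint, and they also mix a fractional solution with the uniform one. Algorithm 3 uses online gradient ascent [11]. Soma [12] earlier applied online linear optimization to the selection game of [9]. Averaging marginal gains over random subsets, which here gives Shapley values, is related to the non-oblivious search of [13]. Our impossibility proof uses the hidden-instance method of [15], [9] and additive secret sharing as in [16].

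## V. PERFORMANCE ANALYSIS OF RANDOMIZED ADAPTIVE POLICIES

### A. Performance Analysis

**Theorem V.1:** Suppose that Assumption III.1 holds. Let $1\le s<M$ and $\epsilon>0$. Suppose that $s_k\ge s$ for all $k<N$, and that $s_N\ge s$ or $s_N=1$. There is a myopic randomized policy $\pi$, using $\mathrm{poly}(M,1/\epsilon)$ evaluations per step, such that

$$\mathcal J(\pi)\ \ge\ \max\Big\{\rho\Big(\frac1{M-s+1}\Big),\ \frac{s}{s+1}\,\rho\Big(\frac sM\Big)-\epsilon\Big\}\ \sup_{\mu\in\mathcal U^D}\mathcal J(\mu).$$

If every $g_h$ is additive, the factor can be replaced by $\rho(s/M)$.

The budget hypothesis always holds with $s=1$. The factor is therefore at least $\rho(1/M)>1/2$ for all budgets.

We first extract an exchange inequality from Definition III.2. Fix an admissible policy $\mu$. For a state $h$ at time $k$ and $|A|\le s_k$, let $T_h(A)$ be the MI, given $\mathbf h_k=h$, between $\mathbf x$ and all further data obtained by selecting $A$ now and following $\mu$ afterwards. Define the *excess*

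$$e_k(h)=\max\big\{T_h(B+o)-T_h(B+a)-g_h(o|B)\big\},$$

where the maximum is over $|B|=s_k-1$ and $o,a\notin B$, with $o=a$ allowed. Assumption III.1 makes these quantities integrable.

**Lemma V.2:** If $\mu\in\mathcal U^D$, then $\mathbb Ee_k(\mathbf h_k)\le0$ whenever $\mathbf h_k$ is generated by a randomized policy.

*Proof:* For $k=N$ we have $T_h=g_h$, and monotonicity gives $e_N\le0$. For $k<N$, condition on the seed. Let $(B,o,a)$ be the first maximizer in a fixed ordering, viewed as a function of $\mathbf h_k$. Both $B+o$ and $B+a$ are admissible selections. Label them so that $B$ carries the first $s_k-1$ labels.

Apply (2) to $B\subset B+o$. With the chain rule, it gives

$$\mathbb E[T_{\mathbf h_k}(B+o)-T_{\mathbf h_k}(B)]\le\mathcal I(\mathbf x;\mathbf y_k^{(o)}\,|\,\mathbf h_k,\mathbf y_B,\mathbf z_{k+1})\le\mathbb Eg_{\mathbf h_k}(o|B).$$

The last step uses conditional independence. Next, apply (3) to $B\subset B+a$:

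$$\mathbb ET_{\mathbf h_k}(B)\le\mathcal I(\mathbf x;\mathbf y_{B+a},\mathbf z_{k+1},\breve{\mathbf F}\,|\,\mathbf h_k)\le\mathbb ET_{\mathbf h_k}(B+a).$$

Adding the two bounds proves the claim. ∎

A myopic policy does not know the excess. We therefore need a single distribution over sets that works for all its values, with a loss bound whose coefficient of the excess is constant. The next lemma provides this.

**Lemma V.3:** In the notation of (5), for every $r$-set $O$ and every $e\ge-w_{\min}$,

$$\sum_{j\in O}(1-u_j)(w_j+e)\le\beta\sum_ju_j(w_j+e)+\langle\mathbf 1_O-q,v\rangle.\tag{8}$$

If $q$ solves (6), the last term is nonpositive.

*Proof:* From $\gamma q_j=u_j-t^2$ and $\gamma\beta=(1-t)^2$, we get

$$\beta u_j-q_j(1-u_j)=(u_j-t)^2/\gamma\ge0.$$

Hence $\langle q,v\rangle\le\beta\sum_ju_j(w_j-w_{\min})$. We also have

$$\sum_{j\in O}(1-u_j)\le\beta r.\tag{9}$$

For $c\le1/2$, this follows from $u_j\ge t^2=1-\beta$. For $c\ge1/2$, we have $u_j\le t^2+\gamma=t$, so the left side equals $\sum_{j\notin O}u_j\le(m-r)t=\beta r$.

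The left side of (8) is $\langle\mathbf 1_O,v\rangle+(w_{\min}+e)\sum_{j\in O}(1-u_j)$. The two bounds and $\sum_ju_j=r$ now give (8). Finally, the objective in (6) has gradient $-2\gamma v$, so the last claim is its first-order optimality condition. ∎

In the next two lemmas, $g$ is a one-step information function with budget $s<M$. The real number $e$ and the real function $T$ on $s$-sets are arbitrary, subject to

$$T(B+o)-T(B+a)\le g(o|B)+e\qquad(|B|=s-1,\ \ o,a\notin B).\tag{10}$$

Taking $a=o$ and using submodularity shows that $\Delta_j(A)+e\ge0$ whenever $j\notin A$. Put

$$\tilde g(S)=g(S)+se,\qquad\psi_j(A)=\mathbb E\,\Delta_j(R(A-j))+e.$$

Each $\psi_j$ is nonnegative, nonincreasing, and independent of the membership of $j$. Telescoping $g$ along a uniformly random ordering of an $s$-set $S$ gives

$$\sum_{j\in S}\psi_j(S)=\tilde g(S).\tag{11}$$

**Lemma V.4:** For all $s$-sets $O$ and $S$,

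$$T(O)-T(S)\le\frac{s+1}s\sum_{o\in O\setminus S}\psi_o(S)+\frac1s\,\tilde g(S).$$

*Proof:* The right side is nonnegative, so assume $r=|O\setminus S|\ge1$. We claim that, for each $a\in S$,

$$T(O)-T(S)\le\sum_{o\in O\setminus S}\psi_o(S-a)+\mathbf 1_{a\in O}\big(g(a|O-a)+e\big).\tag{12}$$

Order $O\setminus S$ uniformly at random as $o_1,\dots,o_r$. Independently, order $C=(S\setminus O)-a$ uniformly as $a_1,a_2,\dots$. We transform $O$ into $S$ by swaps and apply (10) to each swap.

If $a\notin O$, remove $o_1,\dots,o_r$ while inserting $a_1,\dots,a_{r-1},a$, respectively. When $o_i$ leaves, the retained set contains $O\cap S$ and $\{a_1,\dots,a_{i-1}\}$. For a fixed $o$, the latter set has the law of $R(C)$. The retained set can thus be coupled to contain $R(S-a)$, so the expected cost of removing $o$ is at most $\psi_o(S-a)$.

If $a\in O$, remove $a,o_1,\dots,o_r$ while inserting $a_1,\dots,a_r,a$, respectively. The first swap costs at most $g(a|O-a)+e$. When $o_i$ leaves, the retained set contains $(O\cap S)-a$ and $\{a_1,\dots,a_i\}$. For a fixed $o$, the index $i$ is uniform on $\{1,\dots,r\}$, whereas $|R(C)|$ is uniform on $\{0,\dots,r\}$. So the retained set can again be coupled to contain $R(S-a)$. This proves (12).

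Now average (12) over $a\in S$. For uniform $a$, the set $R(S-a)$ has the law of $R(S)$ conditioned on $R(S)\ne S$, an event of probability $s/(s+1)$. Since $\Delta_o+e\ge0$,

$$\frac1s\sum_{a\in S}\psi_o(S-a)\le\frac{s+1}s\,\psi_o(S).$$

Finally, $\sum_{a\in O\cap S}(g(a|O-a)+e)\le\tilde g(S)$. To see this, telescope along an ordering of $S$ that starts with $O\cap S$, use submodularity on those terms, and discard the remaining nonnegative terms. ∎

**Lemma V.5:** For every $s$-set $O$, the output $\mathbf S$ of each algorithm satisfies

$$T(O)-\mathbb ET(\mathbf S)\le b\,\mathbb E\tilde g(\mathbf S)+\epsilon'\,\mathbb Eg(\mathbf S),\tag{13}$$

with the following constants:

- Algorithm 1: $b=\beta(1/(M-s+1))$ and $\epsilon'=0$.
- Algorithm 2, for additive $g$: $b=\beta(s/M)$ and $\epsilon'=0$.
- Algorithm 3: $b=\frac{s+1}s\beta(s/M)+\frac1s$ and $\epsilon'=\epsilon$.

*Proof:* *Algorithm 1.* Maintain an $s$-set $O'\supseteq A$, initially $O$. If the chosen sensor $a$ is outside $O'$, swap it for the element $o\in O'\setminus A$ of least weight. By (10) and submodularity, this decreases $T(O')$ by at most $w_o+e$.

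With $r$ choices left, a swap occurs with probability $\frac1r\sum_{j\in O'\setminus A}(1-u_j)$. By Lemma V.3, the conditional expected decrease is at most

$$\frac1r\sum_{j\in O'\setminus A}(1-u_j)(w_j+e)\le\beta\Big(\frac r{M-s+r}\Big)\mathbb E[w_a+e]\le b\,\mathbb E[w_a+e].$$

The last step holds because $\beta$ is decreasing and $w_a+e\ge0$. At termination $O'=\mathbf S$, and the terms $w_a+e$ sum to $\tilde g(\mathbf S)$.

*Algorithm 2.* Additivity and (10) give $T(O)-T(\mathbf S)\le\sum_{o\in O\setminus\mathbf S}(w_o+e)$. Take expectations and apply Lemma V.3.

*Algorithm 3.* Condition on the iterations before $i$. Put $u=u(q^i)$ and $\bar\psi_j=\mathbb E\psi_j(\mathbf S^i)=\mathbb E[w_j^i+e]$. Then

$$
\begin{aligned}
\mathbb E\sum_{o\in O\setminus\mathbf S^i}\psi_o(\mathbf S^i)
&\le\sum_{o\in O}(1-u_o)\bar\psi_o\\
&\le\beta\sum_ju_j\bar\psi_j+\mathbb E\langle\mathbf 1_O-q^i,v^i\rangle\\
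&\le\beta\,\mathbb E\tilde g(\mathbf S^i)+\mathbb E\langle\mathbf 1_O-q^i,v^i\rangle.
\end{aligned}
$$

The first line uses (7), the second is the expectation of (8), and the third uses (7) and (11).

If $G=0$, every $v^i$ vanishes. Otherwise put $\eta=1/(G\sqrt\nu)$. Since projection onto $\mathcal P$ is nonexpansive,

$$2\eta\langle\mathbf 1_O-q^i,v^i\rangle\le\|\mathbf 1_O-q^i\|^2-\|\mathbf 1_O-q^{i+1}\|^2+\eta^2\|v^i\|^2.$$

We have $\|\mathbf 1_O-q^1\|^2\le M$ and $\|v^i\|^2\le MG^2$. The average of the inner products over $i$ is therefore at most $MG/\sqrt\nu\le\epsilon c^2G/2$.

Every sensor is selected with probability at least $t^2\ge c^2$, so $\mathbb Eg(\mathbf S)\ge c^2G$. Averaging over $i$ and applying Lemma V.4, with $(s+1)/s\le2$ in the error term, gives (13). ∎

*Proof of Theorem V.1:* Let $\pi$ use one of the three algorithms throughout, with two exceptions. It selects all sensors if $s_k=M$, and it maximizes $g_h$ at time $N$ if $s_N=1$.

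Fix $\mu\in\mathcal U^D$. Let $\pi^k$ follow $\pi$ through time $k$ and $\mu$ afterwards. The policies $\pi^{k-1}$ and $\pi^k$ generate the same $\mathbf h_k$, so the chain rule gives

$$\mathcal J(\pi^{k-1})-\mathcal J(\pi^k)=\mathbb E\big[T_{\mathbf h_k}(\mu_k(\mathbf h_k))-T_{\mathbf h_k}(\mathbf S_k)\big].$$

This is nonpositive at the exceptional steps. At any other step, (10) holds with $e=e_k(h)$. By Lemmas V.5 and V.2, the difference is at most

$$(b_k+\epsilon')\,\mathbb Eg_{\mathbf h_k}(\mathbf S_k)+b_ks_k\,\mathbb Ee_k(\mathbf h_k)\le(b+\epsilon')\,\mathbb Eg_{\mathbf h_k}(\mathbf S_k).$$

Here $b_k$ and $b$ are the constants of Lemma V.5 for the budgets $s_k$ and $s$, and $0\le b_k\le b$.

The chain rule also gives $\sum_k\mathbb Eg_{\mathbf h_k}(\mathbf S_k)\le\mathcal J(\pi)$. Summing over $k$ yields $\mathcal J(\mu)\le(1+b+\epsilon')\mathcal J(\pi)$. The stated factors follow from $1+\beta=1/\rho$. For Algorithm 3, note that $1+b=\frac{s+1}s(1+\beta(s/M))$. ∎

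### B. Connection to Submodularity

In non-adaptive submodular maximization, the exchange inequality (10) always holds with $e=0$. Let $\mathcal U^E$ be the class of admissible policies with this property, that is, with $e_k(h)\le0$ for all $k$ and $h$. Let $\mathcal U^z$ be the class from [1] of policies that depend only on past selection sets and auxiliary data.

**Proposition V.6:** Theorem V.1 remains true if $\mathcal U^D$ is replaced by $\mathcal U^E\cup\mathcal U^z$ and $\rho(c)$ by $1/(2-c)$.

*Proof:* In the algorithms, use $t=c$ and $\beta=\gamma=1-c$, and replace $w_{\min}$ by $0$. The identities $t^2=(1-\gamma)c$ and $\gamma\beta=(1-t)^2$ still hold. For $\mu\in\mathcal U^E$ we may take $e=0$ throughout. Then (9) is not needed, and the rest of the proof is unchanged.

On its own run, a policy in $\mathcal U^z$ selects sets that are functions of $\mathbf z_{1:k}$. Replace it by the policy that uses these functions at every state, which has the same performance. The subsequent data $\mathbf F$ no longer depend on the current selection. Hence

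$$T_h(B+o)-T_h(B+a)\le\mathcal I(\mathbf x;\mathbf y_k^{(o)}\,|\,\mathbf h_k=h,\mathbf y_B,\mathbf z_{k+1},\mathbf F)\le g_h(o|B),$$

and the replacement belongs to $\mathcal U^E$. ∎

For $s=1$, this is the familiar factor $M/(2M-1)$ of [8], [9]. For $c=1/2$ and large $M$, it approaches $2/3$. The next section shows that $2/3$ is out of reach against $\mathcal U^D$.

## VI. LIMITS OF PERFORMANCE

We now allow look-ahead. An algorithm knows the dimensions, budgets, and alphabets, and learns the model through queries made before or during monitoring. A *feasible-schedule query* names sets $A_1,\dots,A_N$ with $|A_k|\le s_k$. It returns the joint law of $\mathbf z_{1:N}$ and the named measurements, together with all conditional MIs between $\mathbf x$ and these variables. Such queries support every evaluation of $g_h$, as well as forward simulation.

**Theorem VI.1:** Let $M$ be even and $1\le s<M$. There is $\chi>0$ such that the following holds for all large $N$, with $s_1=\dots=s_{N-1}=s$ and $s_N=1$. For every randomized algorithm making at most $\exp(\chi\sqrt N)$ feasible-schedule queries, there is a finite instance satisfying Assumption III.1 on which its policy $\pi$ has

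$$\mathcal J(\pi)\le\Big(\rho\Big(\frac sM\Big)+\frac1M\Big)\sup_{\mu\in\mathcal U^D}\mathcal J(\mu),$$

and the supremum is positive.

Theorem V.1 covers these budgets, and the two factors differ by at most $\frac1{s+1}+\frac1M+\epsilon$. Thus $\rho(c)$ is the exact limiting threshold at a fixed fraction $c=s/M$. Taking $s=1$ also shows that no constant above 1/2 works for all $M$ in this model.

The proof hides a target set at each step. Selecting enough target sensors reveals which sensor holds a large prize at time $N$.

### A. Hidden Targets

Put $n=N-1$ and $c=s/M$, with $t,\beta$ as in (4). Fix a set $K$ of $\kappa=\max\{s,M/2\}$ sensors. For small $\epsilon,\delta>0$ and a large integer $L$, define

$$\sigma=\min\Big\{1,\frac{1-c}c\Big\},\quad\omega=\frac s{\kappa\sigma t^2},\quad\theta=\frac{L\omega}s,\quad\Phi=(1-\epsilon)^2\beta(1+\omega)n.$$

The *hidden parameter* consists of the following independent uniform choices, for each $k\le n$:

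- an index $\zeta_k\in\{1,\dots,L\}$;
- an $s$-set $O_k^+\subseteq K$;
- an $s$-set $O_k^-$ among those meeting $K$ in as few sensors as possible.

A *sequence* is a tuple $A=(A_1,\dots,A_n)$ with $|A_k|\le s$. For a sequence, put

$$a_k=|A_k\cap K|,\quad Q_1=1,\quad Q_{k+1}=(1-\delta)^{a_k}Q_k+1,\quad\lambda_k=\delta(1-\delta)^sQ_k.$$

Its *deficit* in scenario $z\in\{1,\dots,L\}$ is

$$\ell_z(A)=\sum_{k:\,\zeta_k\ne z}\lambda_k\,|O_k^+\setminus A_k|+\sum_{k:\,\zeta_k=z}\theta\,|O_k^-\setminus A_k|.$$

Enlarging any $A_k$ cannot increase the deficit. Call $A$ *blind* if $\ell_z(A)\ge\Phi$ for every $z$.

**Lemma VI.2:** Given $\epsilon$, we can choose $L$, $\delta$, and $\chi>0$ so that, for all large $n$, every fixed sequence is blind with probability at least $1-\exp(-3\chi\sqrt n)$.

*Proof:* We may assume $|A_k|=s$ for all $k$. Let $p_k=a_k/\kappa$, and let $\bar p$ be the average of the $p_k$. Then $\mathbb E|O_k^+\setminus A_k|=s(1-p_k)$.

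The expectation of $|O_k^-\setminus A_k|$ is $s(1-2c+p_k)$ if $c\le1/2$, and $(M-s)p_k$ if $c\ge1/2$. By (4), it equals $s[\beta+\sigma(p_k-t)]$ in both cases. Therefore

$$\bar\ell:=\mathbb E\ell_z(A)=\Big(1-\frac1L\Big)s\sum_k\lambda_k(1-p_k)+n\omega[\beta+\sigma(\bar p-t)].\tag{14}$$

The recursion for $Q_k$ gives two estimates. First,

$$\sum_k\lambda_ka_k\le\sum_kQ_k\big(1-(1-\delta)^{a_k}\big)=n+1-Q_{n+1}\le n.\tag{15}$$

Second,

$$\ln\frac{Q_{k+1}}{Q_k}=a_k\ln(1-\delta)-\ln\Big(1-\frac1{Q_{k+1}}\Big)\ge\frac1{Q_{k+1}}-\frac{\delta a_k}{1-\delta}.$$

Since $Q_n\le n$, summation gives $\sum_{k\le n}1/Q_k\le1+\ln n+\delta\kappa n\bar p/(1-\delta)$. Combine this with (15) and the inequality $\delta\kappa Q_k\ge2/t-1/(t^2\delta\kappa Q_k)$. Uniformly in $A$, as $n\to\infty$,

$$
\begin{aligned}
\frac sn\sum_k\lambda_k(1-p_k)&\ge\frac s\kappa\Big(\frac2t-\frac{\bar p}{t^2}-1\Big)-O(\delta)-o(1)\\
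&=\beta-\omega\sigma(\bar p-t)-O(\delta)-o(1).
\end{aligned}
$$

The equality uses $s(1-t)/(\kappa t)=\beta$, which follows from (4). Substituting into (14) gives

$$\bar\ell/n\ge\beta(1+\omega)-O(\delta+1/L)-o(1),$$

where the implied constant in $O(\cdot)$ depends only on $M$ and $s$. Fix $\delta$ and $L\ge2$ so that $\Phi\le(1-\epsilon)\bar\ell$ for all large $n$. From here on, constants may also depend on $\epsilon,\delta,L$.

We have $\bar\ell=\Omega(n)$, so (14) and (15) imply $\sum_kQ_k=O(\bar\ell)$. Since $Q_1=1$ and $Q_{k+1}\le Q_k+1$, we have $\max_kQ_k^2\le2\sum_kQ_k$. Thus $\ell_z(A)$ is a sum of independent terms in $[0,B]$ with $B=O(\sqrt{\bar\ell})$. The Chernoff bound gives

$$\Pr(\ell_z(A)<\Phi)\le\exp(-\epsilon^2\bar\ell/(2B))=\exp(-\Omega(\sqrt n)).$$

A union bound over $z$ completes the proof. ∎

### B. The Instance

The auxiliary datum $\mathbf z_1$ is a uniform scenario in $\{0,\dots,L\}$, and $\mathbf z_2,\dots,\mathbf z_n$ are constant. All primitive random variables below are independent.

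*Keys.* Identify the sensors with the integers modulo $M$. Draw a uniform sensor $\mathbf j^*$ and a uniform threshold $\boldsymbol\tau\in[0,\Phi]$. For each sequence $A$, each $k\le n$, and each $j\in A_k$, draw a separate uniform key modulo $M$. Sensor $j$ reports this key at time $k$. Let $\Sigma_A$ be the sum of the keys drawn for $A$.

The datum $\mathbf z_N$ is a table indexed by sequences. Its entry at $A$ is $\mathbf j^*+\Sigma_A$ if $\mathbf z_1\ge1$ and $\ell_{\mathbf z_1}(A)<\boldsymbol\tau$. Otherwise the entry is a fresh uniform residue.

*Content.* Choose a large finite field $\mathbb F$, and define $\Lambda$ by $\log|\mathbb F|=\Lambda(\theta+2\epsilon)$. An *item of weight $w$* is a finite random variable of entropy $\Lambda w$. A uniform field symbol thus has weight $\theta+2\epsilon$. Besides keys, the sensors report the following.

- *Scenario $0$.* At time $k\le n$, the sensors report the values, at $M$ distinct points, of a uniform polynomial $f_k$ over $\mathbb F$ of degree below $s$. Any $s$ values are independent and determine $f_k$. At time $N$, every sensor reports all the polynomials. Sensor $1$ also reports a *prize* item of weight $\epsilon$.
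- *Scenarios $1,\dots,L$.* For each $l\le n$ and each $U\subseteq\{l,\dots,n\}\times K$, there is an item reported by the time–sensor pairs in $U$. Its weight is the probability of obtaining $U$ by keeping each pair of $\{l,\dots,n\}\times K$ independently with probability $\delta$. At time $N$, every sensor reports all these items, whose total weight is $n$. Sensor $\mathbf j^*$ also reports a *prize* item of weight $\Phi$.

In the latter scenarios, $Q_k$ is the total weight of the items with $l\le k$ not seen before time $k$. A sensor in $K$, added to at most $s-1$ others at time $k$, therefore contributes new weight at least $\lambda_k$.

Let each $\mathbf x_k$ be the collection of all the finite variables above. All data are functions of $\mathbf x$, so Assumption III.1 holds and MI with $\mathbf x$ equals entropy.

Given $(\mathbf z_1,\mathbf z_N,\mathbf j^*)$ and the keys, the chain rule shows that an adaptively collected record has entropy $\Lambda$ times its expected weight. Here each item and each independent field symbol is counted once. The conditioning variables have entropy bounded independently of $\Lambda$ and of the hidden parameter. Hence

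$$\mathcal I(\mathbf x;\text{record})=\Lambda\,\mathbb E[\text{weight of the record}]+O(1)\qquad(\Lambda\to\infty).\tag{16}$$

*The benchmark policy $\mu$.* In scenario $z\ge1$, at time $k\le n$, it selects $O_k^-$ if $\zeta_k=z$ and $O_k^+$ otherwise. At time $N$, it takes the sequence $A$ recorded in its state and selects the table entry at $A$ minus $\Sigma_A$.

In scenario $0$, it selects a fixed $s$-set at each time $k\le n$. At time $N$, it selects sensor $1$ if all earlier sets have size $s$, and sensor $2$ otherwise.

**Lemma VI.3:** For sufficiently large $\Lambda$, we have $\mu\in\mathcal U^D$ for every hidden parameter.

*Proof:* The data before time $N$ are independent of $\boldsymbol\tau$, $\mathbf j^*$, and the fresh table entries. Given these data in scenario $z\ge1$, the expected prize weight of $\mu$ is

$$\frac\Phi M+\Big(1-\frac1M\Big)\max\{0,\Phi-\ell_z(A)\}.$$

This is a nonincreasing, 1-Lipschitz function of the deficit.

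Consider the two continuations in Definition III.2. Let $d=s-|\breve{\mathbf S}_k|\ge1$, which is a constant. Both continuations eventually collect all content other than the prize. Their deficits differ only in term $k$, because all later terms vanish.

Condition on scenario $z$. Let $X_z$ be the expected weight present in $\mathbf h_{k+1}$ but not in $\breve{\mathbf h}_{k+1}$. Let $Y_z$ be the expected prize weight in $\mathbf F$ minus that in $\breve{\mathbf F}$. There are three cases.

- For $z=0$, we have $X_0=d(\theta+2\epsilon)$ and $Y_0=\epsilon$.
- For $z=\zeta_k$, we have $X_z\ge0$ and $0\le Y_z\le d\theta$.
- For any other $z$, each omitted sensor of $O_k^+$ raises the deficit by $\lambda_k$ and accounts for weight at least $\lambda_k$. Hence $0\le Y_z\le X_z$.

It follows that $\sum_z(X_z-Y_z)\ge\epsilon$ and $\sum_zY_z\ge\epsilon$. By (16), the right side minus the left side of (2) and of (3) equals $\Lambda/(L+1)$ times the respective sum, up to $O(1)$. Both are positive for large $\Lambda$. ∎

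### C. Proof of Theorem VI.1

Define a *reference instance* by making every table entry a fresh uniform residue. It does not depend on the hidden parameter.

Suppose that the first $n$ sets of a schedule form a blind sequence $A$. If $A'\subseteq A$ componentwise, then $\ell_z(A')\ge\Phi$ for all $z\ge1$, so the entry at $A'$ is fresh. Every other entry is either fresh or masked by a key of its own that the schedule does not observe. Thus $\mathbf j^*$, the auxiliary data, and the schedule's measurements have the same joint law in the true and reference instances. All queried MIs are entropies determined by this law.

Run the algorithm on the reference instance. Its queries and selections are independent of the hidden parameter. By Lemma VI.2, in each scenario, all its queried sequences and its selected sequence are blind except with probability

$$(\exp(\chi\sqrt N)+1)\exp(-3\chi\sqrt n)=o(1).$$

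For a fixed seed and hidden parameter, any run containing only blind sequences has the same probability in both instances, jointly with $\mathbf j^*$. In the reference instance, the last selection equals $\mathbf j^*$ with probability $1/M$. Consequently, for some hidden parameter, the algorithm selects $\mathbf j^*$ in the true instance with probability at most $1/M+o(1)$, given $\mathbf z_1\ge1$.

Summed over the scenarios, the weight of everything except the prizes of weight $\Phi$ is

$$W=ns(\theta+2\epsilon)+\epsilon+Ln=nL(1+\omega)+\epsilon(2ns+1).$$

The policy $\mu$ has zero deficit and collects all of $W+L\Phi$. Taking $n$ and then $\Lambda$ large, (16) gives

$$\frac{\mathcal J(\pi)}{\mathcal J(\mu)}\le\frac{W+L\Phi/M}{W+L\Phi}+o(1).$$

We have $L\Phi/W=\beta+O(\epsilon)$, uniformly in $L$ and $n$. The right side is therefore

$$\frac{1+\beta/M}{1+\beta}+O(\epsilon)+o(1)\le\rho(c)+\frac1{2M}+O(\epsilon)+o(1).$$

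Choosing $\epsilon$ small at the outset and applying Lemma VI.3 completes the proof. ∎

## VII. CONCLUSIONS

Randomization strictly improves the factor 1/2 of [1] against the same class of adaptive policies, without look-ahead. For a fixed fraction $c$ of selected sensors, the guarantee tends to $\rho(c)$ as $M$ grows. This limit is optimal for polynomially many feasible-schedule queries when the last step selects one sensor. We have not determined the exact factor for finite $M$, or whether a large budget at the last step permits a better one.
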